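# The Worst-Case F-Measure of Incomplete and Imbalanced Data Streams

Claude

*Autonomous unpublished manuscript*

***Abstract*—Learners for incomplete and imbalanced data streams are judged by their F-measure, but existing guarantees do not say how large an F-measure is attainable. This paper answers that question when the complete instances have independent features and are linearly separable. Let π be the imbalance ratio, and let each feature be missing at most a fraction φ of the time, in any joint pattern independent of the data. We prove that the best F-measure $F^*$ satisfies**

$$(1-F^*)\ln\frac{2-F^*}{F^*}\le\varphi\ln\frac1\pi$$

**in every dimension. The bound is asymptotically attained as π → 0, uniformly in φ. For fixed φ, the worst case is $(2+o(1))\pi^{\varphi}$. The proof rests on one entropy inequality, which also characterizes the limiting precision-recall curves. In addition, we find the exact worst case at every π for a family of missing patterns, the limiting worst-case G-mean, a sharp guarantee for random imputation, and the misclassification cost that attains the bound.**

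***Index Terms*—Data streams, F-measure, missing features, class imbalance, noise stability.**

## I. Introduction

Online learners often face two handicaps at once: the class of interest is rare, and each instance shows only some of its features. You et al. [1] formalized this setting and proposed the cost-sensitive linear learner OLI²DS. They describe a stream by an imbalance ratio π and a missing feature ratio φ, and they evaluate learners by F-measure and G-mean.

Either handicap alone is well understood. If complete instances are linearly separable, the best F-measure is 1, however rare the positives are. If the classes are balanced and the features independent, erasing a random fraction φ of the features costs $O(\sqrt\varphi)$ [2], [3]. For the combination, existing results are partial: 1) the bounds of [1] are relative to a comparator's loss on the incomplete instances, which is left unevaluated; 2) online methods for complex metrics [4], [5] pursue the best attainable value without determining it; and 3) an additive error of order $\sqrt\varphi$ says nothing about a class of smaller mass.

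This paper therefore asks: *given π and φ, how small can the best F-measure of a linearly separable stream be?* The answer has order $\pi^\varphi$, so the missing ratio acts as an exponent on the imbalance ratio. The main idea has two parts: 1) the missing features affect the label only through the rank of their weighted sum; and 2) this rank carries at most a fraction φ of the information in the event that an instance is positive. The contributions are as follows.

1) We prove an entropy inequality for the precision-recall curve and show that, in the limit, it is the only constraint (Theorems 1 and 2).
2) We determine the worst-case F-measure asymptotically for arbitrary missing patterns, and exactly for a family that includes independent erasures (Theorems 3 and 4).
3) We determine the limiting worst-case G-mean, which does not vanish (Theorem 5).
4) We give a sharp guarantee for random imputation, and show that the right cost ratio has order $\pi^\varphi$ rather than π (Theorems 6 and 7).

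## II. Related Work

The question touches three lines of research.

### A. Learning From Incomplete Feature Spaces

Online learners exist for trapezoidal [6], feature evolvable [7], and capricious [8] streams. Reyero Lobo et al. [9] show that missing values can destroy linear separability, and they bound the resulting risk for balanced Gaussian classes. Khosravi et al. [10] study averaging a classifier over the missing features.

In comparison, our bounds concern a rare class and allow arbitrary feature marginals.

### B. Imbalance Learning

The F-optimal classifier is known to threshold the posterior at $F^*/2$ [11], and this threshold can be learned online [4]. Boyd et al. [12] identify the region of precision-recall space that the class ratio alone excludes.

In comparison, we identify the curves that the class ratio and the missing ratio jointly permit.

### C. Noise Stability of Halfspaces

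This is the closest earlier work. Peres [2] proved that halfspaces on the uniform cube have noise sensitivity $O(\sqrt\varphi)$ at noise rate φ. Blais et al. [3] extended this to product distributions. On the cube, a level-one estimate as used by Kane [13] gives the bias-dependent form $O(\pi\sqrt{\varphi\ln(1/\pi)})$. Keller and Klein [14] proved that biased halfspaces have degree-one Fourier weight $\Theta(\pi^2\ln(1/\pi))$. These results do not identify the exponent with which a rare halfspace decays under noise. Theorem 6 determines its worst case over product distributions.

Our tools are classical. The rank is the distributional transform [15]. Inequality (11) is Shearer's lemma in relative entropy form [16], [17]. Gavinsky et al. [18] combined that lemma with the binary divergence to prove tail bounds. Theorem 2 uses Csiszár's conditioning argument [19]. Theorem 4 uses Peres's random partition, with ranks in place of his signs.

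## III. Problem Settings

### A. Definition Settings

**Definition 1 ((π, φ)-Stream).** Let $0<\pi<1$ and $0<\varphi\le1$. A $(\pi,\varphi)$-stream is specified by a random triple $(x,y,J)$ such that:

- $x\in\mathbb R^d$ has independent coordinates, with $d$ and the marginals arbitrary;
- $y=+1$ exactly when $x$ lies in a halfspace $B=\{w\cdot x\ge b\}$, and $\Pr(y=+1)=\pi$;
- the set $J$ of missing features is independent of $(x,y)$, and $\Pr(i\in J)\le\varphi$ for every $i$.

A classifier observes $(J,x_{J^c})$. We write $\eta=\Pr(y=+1\mid J,x_{J^c})$ and $\kappa=\varphi\ln(1/\pi)$.

Our φ bounds the missing ratio of each feature, whereas [1] measures it per instance. The two agree on average when all features are equally likely to be missing. A per-instance bound alone would allow the only relevant feature to be always absent.

**Definition 2 (Best and Worst-Case Measures).** A classifier $h$ assigns to each observation a probability of predicting $+1$. Its F-measure is

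$$F(h)=\frac{2\,\mathbb E[h\eta]}{\pi+\mathbb E h}.\tag{1}$$

Its G-mean $G(h)$ is the geometric mean of its true positive and true negative rates. Let $F^*$ and $G^*$ be the suprema over $h$. Let $F_{\min}(\pi,\varphi)$ and $G_{\min}(\pi,\varphi)$ be their infima over all $(\pi,\varphi)$-streams.

**Definition 3 (Profile).** The profile of a stream is

$$m(u)=\Pr(\eta>u)/\pi,\qquad 0<u<1.\tag{2}$$

Since $\mathbb E\eta=\pi$, it is a nonincreasing probability density. For any density $q$ on $(0,1)$, let $K(q)=\int_0^1q\ln q$ be its relative entropy from the uniform density.

The profile encodes the optimal precision-recall curve. The rule $h_\theta=\mathbf 1[\eta>\theta]$ has recall $\theta m(\theta)+\int_\theta^1m$, and its precision is this recall divided by $m(\theta)$.

### B. Online Learning and the Optimal Threshold

Suppose the complete instances are i.i.d. and the missing sets $J_1,\dots,J_T$ are fixed in advance. Let $J$ be the missing set of a uniformly random round. Then φ bounds the fraction of rounds in which any one feature is absent, so trapezoidal, evolvable, and capricious schedules are all covered. The expected confusion counts of an online learner, divided by $T$, are those of some classifier $h$. We compute F-measures from expected counts, so no online learner exceeds $F^*$.

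We recall the threshold characterization [11]. By (1),

$$F(h)\ge2\theta\iff\mathbb E[h(\eta-\theta)]\ge\theta\pi.\tag{3}$$

The expectation is maximized by $h_\theta$, where it equals $\mathbb E(\eta-\theta)_+=\pi\int_\theta^1m$. Hence

$$F^*=2\theta^*,\qquad\text{where }\int_{\theta^*}^1m=\theta^*.\tag{4}$$

The map $\theta\mapsto\int_\theta^1m-\theta$ has slope at most $-1$. Thus $\theta^*\in(0,1/2]$ is unique and is a 1-Lipschitz function of $m\in L^1$.

## IV. Prediction Rule

### A. Handling Incomplete Feature Spaces

For a fixed set $J$, let $Z=\sum_{i\in J}w_ix_i$ be the missing part of the score. Put $S(z)=\Pr(Z>z)$ and $S^+(z)=\Pr(Z\ge z)$. With an independent $V$ uniform on $(0,1)$, define the *rank*

$$U_J=S(Z)+V\big(S^+(Z)-S(Z)\big).\tag{5}$$

This variable is uniform on $(0,1)$ for every law of $Z$ [15]. It is small when the missing features favor the positive class. We write $U$ for the rank of the random set $J$.

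### B. Handling Imbalance

The function

$$\psi(\theta)=(1-2\theta)\ln\frac{1-\theta}{\theta}\tag{6}$$

decreases continuously from ∞ to 0 on $(0,1/2]$. Let $\vartheta$ be its inverse. Since $\psi(\theta)=\ln(1/\theta)+o(1)$ as $\theta\to0$, we have $\vartheta(\kappa)\sim e^{-\kappa}=\pi^\varphi$ as $\kappa\to\infty$.

We charge $\vartheta(\kappa)$ for a false positive and $1-\vartheta(\kappa)$ for a false negative. Given φ and any online posterior estimator, round $t$ proceeds as follows.

1) From the class counts so far, set $\hat\pi_t=(n_++1)/(n_++n_-+2)$.
2) Set $\hat\theta_t=\vartheta(\varphi\ln(1/\hat\pi_t))$.
3) Predict $+1$ exactly when the estimate $\hat\eta_t$ exceeds $\hat\theta_t$.
4) Receive the label, and update the counts and the estimator.

## V. Theoretical Analysis

We first bound the profile and show that the bound is complete. We then derive the consequences for F-measure, G-mean, imputation, and costs. All proofs are in the Appendix.

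The two lemmas allow any label $y$, provided that $x$ and $J$ are as in Definition 1. Put $\eta_B=\Pr(x\in B\mid J,x_{J^c})$, which equals η on a $(\pi,\varphi)$-stream.

**Lemma 1.** The rank $U$ is uniform and independent of $(J,x_{J^c})$. Almost surely, $x\in B$ if and only if $U<\eta_B$.

**Lemma 2.** Let $E$ be an event determined by $(x,y)$, with probability $\tau>0$. Given $E$, the rank has a density $q$ with $K(q)\le\varphi\ln(1/\tau)$.

Among positive instances, the density of the rank turns out to be the profile. This gives the central inequality.

**Theorem 1.** Every $(\pi,\varphi)$-stream satisfies

$$\int_0^1m(u)\ln m(u)\,du\le\varphi\ln\frac1\pi.\tag{7}$$

More generally, let round $t$ follow its own $(\pi_t,\varphi)$-stream with posterior $\eta_t$, and let π be the mean of $\pi_1,\dots,\pi_T$. Then (7) holds for the pooled profile $m(u)=(T\pi)^{-1}\sum_t\Pr(\eta_t>u)$.

Thus neither concept drift nor a changing class ratio weakens the inequality. Next, we show that there is no other constraint in the limit.

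**Theorem 2.** Let $\varphi_n\to0$ and $\varphi_n\ln(1/\pi_n)\to\kappa\in(0,\infty)$. A nonincreasing density $q$ is the $L^1$ limit of the profiles of some $(\pi_n,\varphi_n)$-streams if and only if $K(q)\le\kappa$.

We can now answer the main question.

**Theorem 3.** For all π and φ,

$$2\vartheta\Big(\varphi\ln\frac1\pi\Big)\le F_{\min}(\pi,\varphi)\le\frac{2\pi^\varphi}{1+\pi^\varphi}.\tag{8}$$

As $\pi\to0$, the ratio of $F_{\min}$ to the left side tends to 1 uniformly in $\varphi\in(0,1]$. For fixed φ, we have $F_{\min}=(2+o(1))\pi^\varphi$, and this remains true if features must be erased independently with probability φ.

For many patterns, the worst case can be found without a limit. Call $J$ *$k$-split* if it is a uniformly chosen member of $k$ random, pairwise disjoint sets that are independent of the data. This covers $k$ groups of sensors that fail in rotation. It also covers independent erasures with probability $1/k$, by assigning each feature to one of the $k$ sets at random. With $N\sim\mathrm{Bin}(k,\theta)$, define

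$$\Lambda(\theta)=\min_{c\in\{0,\dots,k\}}\big\{c\pi+\mathbb E(N-c)_+\big\}.\tag{9}$$

**Theorem 4.** For every π and $k$, the minimum of $F^*$ over $(\pi,1/k)$-streams with $k$-split $J$ is $2\theta_k$, where $\theta_k$ is the unique root of $\Lambda(\theta)=k\pi(1-\theta)$. For $k=2$ and $\pi\le1/3$, it equals $2(\sqrt{\pi+\pi^2}-\pi)$.

The other metric used in [1] behaves differently.

**Theorem 5.** For fixed φ,

$$\lim_{\pi\to0}G_{\min}(\pi,\varphi)=\begin{cases}\sqrt{1-\varphi},&\varphi\le1/2,\\[2pt] 1/(2\sqrt\varphi),&\varphi\ge1/2.\end{cases}$$

At fixed φ, the proofs show that conjunctions are asymptotically worst for the F-measure, while disjunctions are worst for the G-mean.

The optimal classifier may need a separate intercept for each missing set, but a simpler rule nearly matches the worst-case guarantee. Let $g_a$ fill the missing coordinates from a vector $a$ and predict $+1$ when the result lies in $B$. After the shift $x\mapsto x-a$, this is one weight vector projected onto the observed features, as in [1], with one intercept. Let $g$ be the randomized rule in which $a$ is an independent copy of $x$.

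**Theorem 6.**

(a) On every $(\pi,\varphi)$-stream, $F(g)\ge(2/e)\pi^\varphi$. No larger constant is valid for all π and φ.

(b) Let the label be arbitrary with $\Pr(y=+1)=\pi$, and let $B$ have F-measure $F_0>0$ on complete instances. Then $F(g)\ge e^{-1}F_0(\pi F_0/2)^\varphi$.

In both cases, some fixed $a$ has $F(g_a)\ge F(g)$.

In particular, let $B$ be a halfspace of measure π under any product distribution. If $x'$ is obtained by resampling each coordinate of $x$ independently with probability $1-\rho$, then

$$\Pr(x\in B,\ x'\in B)\ge\frac2e\,\pi^{2-\rho}.\tag{10}$$

For every π and ρ, this is optimal within a factor $e/2$.

Finally, we turn to the choice of cost.

**Theorem 7.**

(a) In the setting of Section III-B, the rule of Section IV-B has F-measure at least

$$2\vartheta(\kappa)-\frac2{\pi T}\sum_{t=1}^T\mathbb E\big(|\hat\eta_t-\eta_t|+|\hat\theta_t-\vartheta(\kappa)|\big).$$

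(b) If $\theta>\pi^\varphi$, some $(\pi,\varphi)$-stream has $F(h_\theta)=0$. If $\theta,\pi\le1/2$, some $(\pi,\varphi)$-stream has $F(h_\theta)\le4\max\{\theta,\pi\}/\varphi$, although $F^*\ge1-\varphi$.

Hence, for fixed $\varphi<1$, a threshold chosen from π and φ can guarantee order $\pi^\varphi$ only if it has that order itself. The dynamic cost in [1, Eq. (22)] weights positives and negatives in the ratio $n_-:n_+$, which targets the threshold π. That target can have F-measure $O(\pi)$ on a stream where $1-\varphi$ is attainable. This statement concerns the Bayes rule for that cost, not the iterates of OLI²DS.

## VI. A Case Study on Half-Observed Streams

Suppose each feature is erased independently with probability 1/2. Theorem 4 bounds $F^*$ from below, and the conjunctions in the proof of Theorem 3 bound its worst case from above. Table I evaluates both formulas at imbalance ratios in the range considered by [1].

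**TABLE I. Worst-Case Best F-Measure With Half of the Features Erased**

| π | Lower bound | Upper bound | Always predicting +1 |
|---|---|---|---|
| 10% | 0.463 | 0.481 | 0.182 |
| 5% | 0.358 | 0.366 | 0.095 |
| 1% | 0.180 | 0.182 | 0.020 |

Both structural assumptions of Definition 1 are needed. Take two features, one of which is missing at random, so that $\varphi=1/2$.

1) *Independence.* Let $x=(1,1)$ with probability π, and otherwise let $x$ be $(0,1)$ or $(1,0)$ with equal probability. The class $x_1+x_2\ge2$ is linear, but $\eta\le2\pi$. Hence $F^*\le4\pi$.
2) *Linearity.* Let $x_1,x_2$ be independent and uniform on $(0,1)$. Let $y=+1$ when the fractional part of $x_1+x_2$ is below π. Then $\eta\equiv\pi$, and $F^*\le2\pi$.

In both examples, the order $\sqrt\pi$ falls to π.

## VII. Conclusion

For a linear class over independent features, the worst case of imbalance and incompleteness is governed asymptotically by the single quantity $\varphi\ln(1/\pi)$. It fixes the limiting precision-recall curves, the worst-case F-measure, and the cost that attains it. These results describe what is attainable, and they do not bound the cost of estimating the posterior. Two questions remain open: the exact value of $F_{\min}$ at finite π for unrestricted patterns, and the exact worst case for independent erasures when κ stays bounded.

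## Appendix: Derivations and Proofs

Throughout, $D(\cdot\|\cdot)$ denotes relative entropy.

### A. Proof of Lemma 1

Fix $J$. The rank is uniform and is a function of $(x_J,V)$, so it is independent of $x_{J^c}$. As this holds for every $J$, the first claim follows.

Put $z=b-\sum_{i\notin J}w_ix_i$. Then $x\in B$ exactly when $Z\ge z$, and $\eta_B=S^+(z)$. If $Z\ge z$, then $U\le S^+(Z)\le\eta_B$. If $Z<z$, then $U\ge S(Z)\ge\eta_B$. By the first claim, $\Pr(U=\eta_B)=0$. ∎

### B. Proof of Lemma 2

Let $P$ be a product law, and let $D(Q\|P)<\infty$. Writing subscripts for marginals, we have

$$\mathbb E_J\,D(Q_J\|P_J)\le\varphi\,D(Q\|P).\tag{11}$$

To see this, put $\delta_i=\mathbb E_Q\,D\big(Q(x_i\in\cdot\mid x_1,\dots,x_{i-1})\,\|\,P_i\big)\ge0$. The chain rule gives $D(Q\|P)=\sum_i\delta_i$. In the chain rule for $Q_J$, each coordinate is conditioned on a subset of its predecessors, so convexity gives $D(Q_J\|P_J)\le\sum_{i\in J}\delta_i$. Averaging over $J$ proves (11).

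Now let $P$ be the law of $x$, and let $Q$ be its law given $E$. Since $dQ/dP\le1/\tau$, we have $D(Q\|P)\le\ln(1/\tau)$. Conditioning on $E$ leaves $(J,V)$ with the same law and independent of $x$.

For fixed $J$, the randomized map (5) sends $P_J$ to the uniform law and $Q_J$ to a law with some density $q_J$. Data processing gives $K(q_J)\le D(Q_J\|P_J)$. Since $q=\mathbb E_Jq_J$ and $K$ is convex, (11) completes the proof. ∎

### C. Proof of Theorem 1

By Lemma 1,

$$\Pr(U\le s,\ y=+1)=\Pr(U\le s,\ U<\eta)=\int_0^s\Pr(\eta>u)\,du.$$

Thus $m$ is the density of $U$ given $y=+1$, and Lemma 2 gives (7).

The pooled profile is $\sum_t\lambda_tm_t$, with $\lambda_t=\pi_t/(T\pi)$. By convexity of $K$ and concavity of the logarithm,

$$K(m)\le\varphi\sum_t\lambda_t\ln\frac1{\pi_t}\le\varphi\ln\sum_t\frac{\lambda_t}{\pi_t}=\varphi\ln\frac1\pi.\qquad∎$$

### D. Proof of Theorem 2

For necessity, pass to an almost everywhere convergent subsequence. Since $s\ln s\ge-1/e$, Fatou's lemma and (7) give $K(q)\le\kappa$.

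For sufficiency, first suppose that $\ln q$ is bounded and $\alpha:=K(q)<\kappa$. Let $k=\lceil1/\varphi_n\rceil$, and let $\xi_1,\dots,\xi_k$ be independent and uniform on $(0,1)$. Take the features $x_i=\ln q(\xi_i)$ and the positive class

$$A=\Big\{\sum_ix_i\ge k\alpha\Big\},\qquad p=\Pr(A).$$

Let $J$ be a uniformly random singleton.

*Step 1: the mass of $A$.* Let $R$ be the law on $(0,1)^k$ with density $\prod_iq(\xi_i)=e^{\sum_ix_i}$. Under $R$, the $x_i$ are i.i.d. and bounded, with mean α. Therefore

$$p\ge e^{-k\alpha-k^{2/3}}\,R\Big(0\le\sum_ix_i-k\alpha\le k^{2/3}\Big).$$

The last probability tends to 1/2 by the central limit theorem, or equals 1 if the variance is zero. Hence $\ln(1/p)\le k\alpha+o(k)$.

*Step 2: the profile.* Let $Q$ be the law of ξ given $A$. Then

$$D(Q\|R)=\ln\frac1p-\mathbb E_Q\sum_ix_i\le\ln\frac1p-k\alpha\le o(k).$$

By symmetry and (11), applied with the product law $R$, we get $D(Q_1\|R_1)\le D(Q\|R)/k\to0$.

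Since $q$ is nonincreasing, each section of $A$ in the coordinate $\xi_1$ is an initial interval. Its length is the posterior η when feature 1 is missing. Thus $Q_1$ has density $\Pr(\eta>u)/p$, which by symmetry is the profile. Pinsker's inequality shows that the profile tends to $q$ in $L^1$.

*Step 3: the class ratio.* Since $\alpha<\kappa$, Step 1 gives $p>\pi_n$ for large $n$. Add an independent Bernoulli$(\pi_n/p)$ feature $x_0$ that is never missing, and replace $A$ by $A\cap\{x_0=1\}$. For large $M$, this is the halfspace $\sum_{i\ge1}x_i+M(x_0-1)\ge k\alpha$. Its probability is $\pi_n$. The numerator and denominator of (2) are multiplied by the same factor, so the profile is unchanged.

For general $q$, let $\bar q_j$ be obtained by averaging $q$ on $j$ equal intervals, and put $q_j=(1-1/j)\bar q_j+1/j$. Each $q_j$ is nonincreasing and has bounded logarithm. Convexity gives $K(q_j)\le(1-1/j)\kappa$, and $q_j\to q$ in $L^1$. Apply the construction to $q_j$, letting $j$ grow sufficiently slowly with $n$. ∎

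### E. Proof of Theorem 3

*Lower bound.* For $0<\theta<1$, put $v=\int_0^\theta m$. Data processing and (7) give

$$v\ln\frac v\theta+(1-v)\ln\frac{1-v}{1-\theta}\le\kappa.\tag{12}$$

At $\theta=\theta^*$, (4) gives $v=1-\theta^*$, so (12) reads $\psi(\theta^*)\le\kappa$. This is the inequality in the abstract, and it is equivalent to $\theta^*\ge\vartheta(\kappa)$.

*Upper bound.* Take $d$ independent Bernoulli$(\pi^{1/d})$ features, with $y=+1$ when all equal 1. Put $s_J=\pi^{|J|/d}$. Given $J$, the posterior equals $s_J$ with probability $\pi/s_J$, and is 0 otherwise. Hence

$$m=\mathbb E_J\big[s_J^{-1}\mathbf 1_{(0,s_J)}\big].\tag{13}$$

Erase features independently with probability φ, and let $d\to\infty$. Then $s_J\to s:=\pi^\varphi$ in probability, so $m\to s^{-1}\mathbf 1_{(0,s)}$ in $L^1$. For this density, the root in (4) is $s/(1+s)$. This proves (8). Since $\vartheta(\kappa)\sim e^{-\kappa}$, it also proves both claims for fixed φ.

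*Uniformity.* It suffices to treat sequences with $\pi_n\to0$ along which $\kappa_n$ converges to some $\kappa\in[0,\infty]$.

- If $\kappa=0$, the lower bound tends to 1, while $F_{\min}\le1$.
- If $\kappa=\infty$, the two sides of (8) have ratio tending to 1.
- Otherwise $\varphi_n\to0$. Put $\theta=\vartheta(\kappa)$. Let $q=(1-\theta)/\theta$ on $(0,\theta)$ and $q=\theta/(1-\theta)$ on $[\theta,1)$. This is a nonincreasing density with $K(q)=\psi(\theta)=\kappa$ and $\int_\theta^1q=\theta$. Theorem 2 and the continuity of $\theta^*$ give streams with $F^*\to2\vartheta(\kappa)$. ∎

### F. Proof of Theorem 4

The function Λ is continuous and nondecreasing, with $\Lambda(0)=0$ and $\Lambda(1)=k\pi$. Hence $\theta_k$ exists and is unique. For any event $E$ of probability π and any $c$,

$$\mathbb E[N\mathbf 1_E]\le c\pi+\mathbb E(N-c)_+,\tag{14}$$

with equality if $\{N>c\}\subseteq E\subseteq\{N\ge c\}$.

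Let $J_1,\dots,J_k$ be the disjoint sets, and form their ranks with independent copies of $V$. Given the sets, these ranks are independent and uniform. Thus $N=\#\{j:U_{J_j}\le\theta\}$ has law $\mathrm{Bin}(k,\theta)$. Since $m$ is the density of $U$ given $y=+1$,

$$\mathbb E[N\mathbf 1_{y=+1}]=k\pi\int_0^\theta m.\tag{15}$$

At $\theta=\theta^*$, (14) and (15) give $k\pi(1-\theta^*)\le\Lambda(\theta^*)$. Therefore $\theta^*\ge\theta_k$.

For equality, put $\theta=\theta_k$. Take independent Bernoulli(θ) features $x_1,\dots,x_k$, of which a uniformly random one is missing. Add an independent feature $x_0$, uniform on $(0,1)$ and never missing. Choose $b$ so that the class $\{x_0+\dots+x_k\ge b\}$ has probability π.

By (5), almost surely $U_{\{j\}}\le\theta$ exactly when $x_j=1$, so $N=x_1+\dots+x_k$. Equality holds in (14) with $c=\lfloor b\rfloor$, so the left side of (15) equals $\Lambda(\theta)=k\pi(1-\theta)$. Hence $\int_0^\theta m=1-\theta$, and $\theta^*=\theta_k$.

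For $k=2$, we have $\Lambda(\theta)=\min\{2\theta,\ \pi+\theta^2,\ 2\pi\}$. The value $\theta=\sqrt{\pi+\pi^2}-\pi$ satisfies $\pi+\theta^2=2\pi(1-\theta)$. It is at least π when $\pi\le1/3$, so the middle term is the minimum. ∎

### G. Proof of Theorem 5

Let $\Gamma(\gamma)=\max_{0\le r\le1}\sqrt{(1-\gamma+\gamma r)(1-r)}$. The maximum is at $r=\max\{0,1-1/(2\gamma)\}$, so $\Gamma(\varphi)$ is the claimed limit.

*Lower bound.* Put $L=\ln(1/\pi)$ and $\theta=\pi L$. Markov's inequality gives $\Pr(\eta>\theta)\le1/L$, so the false positive rate of $h_\theta$ tends to 0. The left side of (12) is at least $v\ln(1/\theta)-\ln2$. Hence

$$v\le\frac{\varphi L+\ln2}{L-\ln L}=\varphi+o(1).$$

The recall of $h_\theta$ is at least $1-v$. Change each negative prediction to positive with probability $r$, and optimize $r$. This gives $G^*\ge\Gamma(\varphi)-o(1)$, uniformly over streams.

*Upper bound.* Take $d$ independent binary features with $\Pr(x_i=0)=(1-\pi)^{1/d}$, and let $y=+1$ when some feature equals 1. Let $J$ be uniform among sets of size $\lfloor\varphi d\rfloor$. Given $J$, a negative instance always shows only zeros. A positive instance does so with probability

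$$\gamma=\frac{(1-\pi)^{1-\lfloor\varphi d\rfloor/d}-(1-\pi)}{\pi}.$$

Suppose a classifier predicts $+1$ on the all-zero observation with probability $r$, averaged over $J$. Its true negative rate is $1-r$, and its recall is at most $1-\gamma+\gamma r$. Thus $G^*\le\Gamma(\gamma)$. Letting $d\to\infty$ and then $\pi\to0$ gives $\gamma\to\varphi$. ∎

### H. Proof of Theorem 6

Let $q$ be a density on $(0,1)$ with mean μ. Its relative entropy from the exponential law of mean μ is $K(q)+\ln\mu+1$, which is nonnegative. Therefore

$$\mu\ge e^{-1-K(q)}.\tag{16}$$

The rule $g$ predicts $+1$ with probability $\eta_B$, so $\mathbb Eg=\Pr(x\in B)$.

(a) By (1), (7), and (16),

$$F(g)=\frac{\mathbb E\eta^2}{\pi}=2\int_0^1u\,m(u)\,du\ge\frac2e\,\pi^\varphi.$$

For sharpness, take $q(u)=\lambda e^{-\lambda u}/(1-e^{-\lambda})$. As $\lambda\to\infty$, its mean is $\mu=(1+o(1))/\lambda$, and $K(q)=\ln\lambda-1+o(1)$. Theorem 2 with $\kappa=K(q)$ gives streams along which $F(g)/\pi^\varphi\to2\mu e^{K(q)}$. This tends to $2/e$ as $\lambda\to\infty$.

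The left side of (10) equals $\mathbb E\eta^2$ with $\varphi=1-\rho$, so (10) follows. For the conjunctions in (13), it equals $\pi\,\mathbb Es_J$, which tends to $\pi^{2-\rho}$.

(b) Let $E=\{y=+1,\ x\in B\}$ and $\tau=\Pr(E)$. Lemmas 1 and 2, with (16), give

$$\mathbb E[\mathbf 1_{y=+1}\eta_B]\ge\mathbb E[\mathbf 1_EU]\ge\tau^{1+\varphi}/e.$$

Since $F_0=2\tau/(\pi+\Pr(x\in B))$, we obtain $F(g)\ge F_0\tau^\varphi/e$ and $\tau\ge\pi F_0/2$.

Finally, the numerator and denominator of $F(g)$ are the averages over $a$ of those of $F(g_a)$. Hence some $a$ has $F(g_a)\ge F(g)$. ∎

### I. Proof of Theorem 7

(a) Write $\theta=\vartheta(\kappa)$ and $h_t=\mathbf 1[\hat\eta_t>\hat\theta_t]$. Let $\epsilon_t=|\hat\eta_t-\eta_t|+|\hat\theta_t-\theta|$. If $h_t\ne\mathbf 1[\eta_t>\theta]$, then $|\eta_t-\theta|\le\epsilon_t$. Thus

$$h_t(\eta_t-\theta)\ge(\eta_t-\theta)_+-\epsilon_t.$$

The current instance is independent of earlier rounds, so $\mathbb E[h_t\eta_t]$ is the probability of a true positive in round $t$. Theorem 3 gives $\theta\le\theta^*$, and hence $\mathbb E(\eta-\theta)_+\ge\theta\pi$.

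Let ε be the average of $\mathbb E\epsilon_t$. Averaging over rounds gives $\mathbb E[h\eta]\ge\theta(\pi+\mathbb Eh)-\epsilon$. By (1), the F-measure is at least $2\theta-2\epsilon/\pi$.

(b) Use the conjunction in (13), with $J$ uniform among sets of size $\lfloor\varphi d\rfloor$. If $\theta>\pi^\varphi$, then $\eta\le s_J<\theta$ for large $d$, so $F(h_\theta)=0$.

For the second claim, put $s=2\max\{\theta,\pi\}$. Let $x_1$ and $x_2$ be independent Bernoulli features with means $s$ and $\pi/s$, and let $y=+1$ when both equal 1. Let $J=\{1\}$ with probability φ, and let $J$ be empty otherwise.

When $x_1$ is missing and $x_2=1$, we have $\eta=s>\theta$. Hence $\mathbb Eh_\theta\ge\varphi\pi/s$, and $F(h_\theta)\le2s/\varphi$. Predicting $+1$ only when both features are seen to equal 1 gives F-measure $2(1-\varphi)/(2-\varphi)\ge1-\varphi$. ∎

## References

[1] D. You, J. Xiao, Y. Wang, H. Yan, D. Wu, Z. Chen, L. Shen, and X. Wu, "Online learning from incomplete and imbalanced data streams," *IEEE Trans. Knowl. Data Eng.*, 2023, doi: 10.1109/TKDE.2023.3250472.

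[2] Y. Peres, "Noise stability of weighted majority," 2004, arXiv:math/0412377.

[3] E. Blais, R. O'Donnell, and K. Wimmer, "Polynomial regression under arbitrary product distributions," *Mach. Learn.*, vol. 80, 2010.

[4] R. Busa-Fekete, B. Szörényi, K. Dembczyński, and E. Hüllermeier, "Online F-measure optimization," in *Proc. NIPS*, 2015.

[5] W. Kotłowski, M. Wydmuch, E. Schultheis, R. Babbar, and K. Dembczyński, "A general online algorithm for optimizing complex performance metrics," in *Proc. ICML*, 2024.

[6] Q. Zhang, P. Zhang, G. Long, W. Ding, C. Zhang, and X. Wu, "Online learning from trapezoidal data streams," *IEEE Trans. Knowl. Data Eng.*, vol. 28, 2016.

[7] B.-J. Hou, L. Zhang, and Z.-H. Zhou, "Learning with feature evolvable streams," *IEEE Trans. Knowl. Data Eng.*, vol. 33, 2021.

[8] Y. He, B. Wu, D. Wu, E. Beyazit, S. Chen, and X. Wu, "Toward mining capricious data streams: A generative approach," *IEEE Trans. Neural Netw. Learn. Syst.*, vol. 32, 2021.

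[9] A. Reyero Lobo, A. Ayme, C. Boyer, and E. Scornet, "A primer on linear classification with missing data," 2024, arXiv:2405.09196.

[10] P. Khosravi, Y. Liang, Y. Choi, and G. Van den Broeck, "What to expect of classifiers? Reasoning about logistic regression with missing features," 2019, arXiv:1903.01620.

[11] Z. C. Lipton, C. Elkan, and B. Narayanaswamy, "Thresholding classifiers to maximize F1 score," 2014, arXiv:1402.1892.

[12] K. Boyd, V. Santos Costa, J. Davis, and D. Page, "Unachievable region in precision-recall space and its effect on empirical evaluation," in *Proc. ICML*, 2012.

[13] D. M. Kane, "The average sensitivity of an intersection of half spaces," in *Proc. STOC*, 2014.

[14] N. Keller and O. Klein, "Biased halfspaces, noise sensitivity, and local Chernoff inequalities," *Discrete Anal.*, 2019, arXiv:1710.07429.

[15] L. Rüschendorf, "On the distributional transform, Sklar's theorem, and the empirical copula process," *J. Statist. Plann. Inference*, vol. 139, 2009.

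[16] F. R. K. Chung, R. L. Graham, P. Frankl, and J. B. Shearer, "Some intersection theorems for ordered sets and graphs," *J. Combin. Theory Ser. A*, vol. 43, 1986.

[17] M. Madiman and P. Tetali, "Information inequalities for joint distributions, with interpretations and applications," *IEEE Trans. Inf. Theory*, vol. 56, 2010.

[18] D. Gavinsky, S. Lovett, M. Saks, and S. Srinivasan, "A tail bound for read-k families of functions," *Random Struct. Algorithms*, vol. 47, 2015.

[19] I. Csiszár, "Sanov property, generalized I-projection and a conditional limit theorem," *Ann. Probab.*, vol. 12, 1984.
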